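# Meta-learning without learning: shared linear representations from fewer samples per task than the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ convex learning tasks in dimension $d$, with $m$ samples each, whose optima lie in a common subspace of dimension $r$. When $m\ll r$, no individual task can be solved. Even and Massoulié (2025) asked whether the subspace can still be learnt beyond well-specified linear regression. We show that the answer is yes for generalized linear models and no for general convex losses.

For every smooth convex generalized linear loss, under arbitrary task-dependent sub-Gaussian distributions, a polynomial-time algorithm reaches any fixed accuracy with a constant number of samples per task and $\mathrm{poly}(r)\,d\log d$ tasks. For least squares with task-dependent covariances of condition number $\kappa$, it is minimax optimal when $m\ll r$, $d$ and $n$ are powers of $r$. The minimax error is then of order
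$$\Big(\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\log n/\log(r/m)}.$$
For general smooth and strongly convex losses, in contrast, even infinitely many tasks leave a constant error unless $m\gg r$.

## 1 Introduction

Personalized models are often trained over a very large population of users, each of whom holds only a handful of examples. No user's model can be fitted from so little data. One may still hope to extract a representation from the population, with which any user who later gathers more data will learn quickly.

A standard model for this is the shared linear representation. A *task* is a distribution $\mathcal D$, with risk
$$f_{\mathcal D}(w)=\mathbb E_{\xi\sim\mathcal D}\,F(w,\xi),\qquad w\in\mathbb R^d,$$
for a known convex loss $F$. Following Baxter (2000), $n$ tasks are drawn independently from an unknown law $\Lambda$, and we observe $m$ independent samples from each. We write $\mathbb E_\Lambda$ for the expectation over a fresh task.

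**Assumption 1 (Diverse low-rank representation).** There is a subspace $U^\star$ of dimension $r$ such that each $f_{\mathcal D}$ has a minimizer $w^\star_{\mathcal D}\in U^\star$ of norm at most $1$, called its *head*. Moreover $\mathbb E_\Lambda[w^\star_{\mathcal D}w^{\star\top}_{\mathcal D}]\succeq\frac\nu r\Pi_{U^\star}$ for some $\nu>0$, where $\Pi_{U^\star}$ is the orthogonal projector on $U^\star$.

Even and Massoulié (2025) show that rank-constrained empirical risk minimization recovers $U^\star$ for smooth strongly convex losses when $nm\gg rd$ and $m\gg r$. Their method first estimates the heads, which cannot be done with fewer than $r$ samples per task. They ask whether the representation can be learnt without learning the heads, a regime they call *meta-learning without learning*. For noiseless linear regression with standard Gaussian inputs and $m=1$, they show that their estimator succeeds, but only with a number of tasks exponential in $r$. They leave richer models open.

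We answer this question for their general convex model and for the following class, which is their main example.

**Example 1.** In a *generalized linear model* (GLM), $\xi=(x,y)$ and $F(w,\xi)=\ell(\langle w,x\rangle,y)$. Least squares, logistic regression, Huber regression and the squared hinge loss are of this form.

### 1.1 Related works

**Moment methods.** In linear regression with isotropic inputs, second moments reveal $U^\star$ from one or two samples per task (Kong et al., 2020; Tripuraneni et al., 2021; Duchi et al., 2022). Niu et al. (2024) and Cai et al. (2026) obtain sharp rates and treat nonlinear links under a common Gaussian design. Niu et al. also allow task-dependent covariances $\Sigma_{\mathcal D}$. In that case they assume that the vectors $\Sigma_{\mathcal D}w^\star_{\mathcal D}$, rather than the heads, share a subspace.

**Heterogeneous inputs and general losses.** Under Assumption 1 with task-dependent designs, the guarantees of Zhang et al. (2024) and Cai et al. (2026) require $m\gtrsim d$. So does the restricted isometry condition of Ding et al. (2026). For general losses, the bounds of Maurer et al. (2016) and Even and Massoulié (2025) require $m\gg r$. For realizable halfspaces, Aliakbarpour et al. (2024) show that $r+2$ samples per task are necessary without distributional assumptions, and sufficient with a number of tasks exponential in $r$. We know of no earlier guarantee for $m<r$ when the input laws are unknown, anisotropic and task-dependent.

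**Related techniques.** Kong and Valiant (2018) estimate the optimal risk of a single linear regression from $o(d)$ samples, using unbiased estimates of polynomials in the covariance, and prove matching lower bounds. This is the closest precedent for our least-squares result. Their target is a scalar and their trade-off is governed by $d$; ours is a subspace, with a trade-off governed by $r$.

Our algorithm uses three existing devices. Products of independent noisy copies give unbiased polynomial gradients (Cesa-Bianchi et al., 2010; Zheng et al., 2017). Pairs of small batches give a subspace of gradients (Jain et al., 2023). Heavy-tailed matrices can be averaged robustly (Minsker, 2018).

### 1.2 Our contributions and outline of the paper

Section 2 states the assumptions. The results follow in three parts.

- **GLMs (Section 3).** For each fixed accuracy, a number of samples per task independent of $r$ and $d$ suffices, with polynomially many tasks and in polynomial time. The model may be misspecified and every task may have its own input law. A second guarantee requires no low-rank, diversity or curvature assumption.
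- **Least squares (Section 4).** We determine the minimax trade-off between tasks, samples per task and accuracy. The convergence rate of the Chebyshev iteration turns out to be an information-theoretic limit.
- **General convex losses (Section 5).** The condition $m\gg r$ is necessary even to learn the subspace alone, for every estimator and any number of tasks.

Complete proofs are in the appendices.

## 2 Setting, assumptions and notations

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi_V$ is the orthogonal projector on $V$. The error of a subspace $V$ is
$$\mathrm{err}(V)=\tfrac1r\|(I-\Pi_V)\Pi_{U^\star}\|_F^2\in[0,1].$$
If $\dim V=r$, this is the normalized squared principal angle distance $\frac1{2r}\|\Pi_V-\Pi_{U^\star}\|_F^2$. We write $\ell'$ for the derivative in the first argument, and often drop the index $\mathcal D$. Unless stated otherwise, $c$ and $C$ are absolute positive constants.

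### 2.1 Main assumptions

**Assumption 2 (Sub-Gaussian GLM).** The loss is as in Example 1, with $\ell(\cdot,y)$ convex and $\ell'(\cdot,y)$ $1$-Lipschitz. Every task satisfies $\mathbb E\,\ell'(0,y)^4\le3$ and
$$\mathbb E\langle a,x\rangle^{2k}\le(2k-1)!!\qquad\text{for all unit vectors }a\text{ and all }k\ge1.$$

Nothing else is assumed on the law of $(x,y)$. The numerical constants are normalizations, obtained by rescaling $x$, $w$ and $\ell$. Only differences of risks matter, so we subtract $\ell(0,y)$ from the loss if integrability requires it. Under Assumption 2, each $f_{\mathcal D}$ is convex and $1$-smooth, and $\|\nabla f_{\mathcal D}(0)\|\le2$.

**Assumption 3 (Local growth).** For some $\mu>0$, every task satisfies $f(w)-f(w^\star)\ge\frac\mu2\|w-w^\star\|^2$ whenever $\|w-w^\star\|\le1$.

**Example 2.** Suppose that Assumptions 1 and 2 hold and $\mathbb E[xx^\top]\succeq\lambda I$. Then Assumption 3 holds for least squares with $\mu=\lambda$. It also holds for the logistic loss, with $\mu$ depending only on $\lambda$. Indeed, for $\|w\|\le2$, Cauchy–Schwarz gives $\mathbb E[xx^\top\mathbf 1\{|\langle w,x\rangle|\le8/\lambda\}]\succeq\frac\lambda2I$, and $\ell''$ is bounded below on $[-8/\lambda,8/\lambda]$.

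### 2.2 Baselines with few samples per task

Estimators that fit one head per task need $m\gtrsim r$ for these heads to be accurate, even when $U^\star$ is known. Moment methods avoid this by estimating a quantity such as $\mathbb E_\Lambda[\nabla f(0)\nabla f(0)^\top]$. For least squares, however, $\nabla f_{\mathcal D}(0)=-\Sigma_{\mathcal D}w^\star_{\mathcal D}$ generally lies outside $U^\star$. This bias cannot be removed by whitening, because $\Sigma_{\mathcal D}$ is seen through only $m$ samples.

## 3 Learning the representation without learning the heads

### 3.1 Gradient descent on virtual iterates

We run gradient descent on the *population* risk of every task, inside a common growing subspace. The iterates are never known to the algorithm. It only forms noisy unbiased replicas of them, which suffices to estimate their second moments across tasks.

The parameters are a horizon $T$, steps $\eta_0,\dots,\eta_{T-1}>0$, a precision $\delta\in(0,1)$ and thresholds $\tau_0,\dots,\tau_T>0$. Set
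$$h=\max(1,\eta_0,\dots,\eta_{T-1}),\qquad R=3(T+1)h^T.$$
Lemma 1 in Appendix A gives explicit polynomials $P_y(u)=\sum_{k=0}^Dc_k(y)u^k$ such that $G_{\mathcal D}(w)=\mathbb E[P_y(\langle w,x\rangle)x]$ is within $\delta$ of $\nabla f_{\mathcal D}(w)$ for $\|w\|\le R$. For least squares, $P_y(u)=u-y$ and $D=1$.

**Virtual iterates.** The algorithm builds subspaces $\{0\}=V_0\subset\dots\subset V_T$, with projectors $\Pi_t$. For each task, define
$$w_0=0,\qquad g_t=G_{\mathcal D}(w_t),\qquad w_{t+1}=w_t-\eta_t\Pi_{t+1}g_t.\tag{1}$$

**Replicas.** A replica of $w_0$ is $0$. Take $D$ replicas $\hat w_t^{(1)},\dots,\hat w_t^{(D)}$ of $w_t$, built from disjoint samples of one task, and $b$ further samples $(x_j,y_j)$ of that task. Replicas of $g_t$ and $w_{t+1}$ are then
$$\hat g_t=\frac1b\sum_{j=1}^b\Big(\sum_{k=0}^Dc_k(y_j)\prod_{l=1}^k\langle\hat w_t^{(l)},x_j\rangle\Big)x_j,\qquad \hat w_{t+1}=\hat w_t^{(1)}-\eta_t\Pi_{t+1}\hat g_t.\tag{2}$$
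They use $q_{t+1}=Dq_t+1$ batches of size $b$, where $q_0=0$. We set $q=q_T$ and $b=\lfloor m/2q\rfloor$.

**Algorithm.** Split the tasks into $T+1$ groups of size $\lfloor n/(T+1)\rfloor$.

1. For $t=0,\dots,T-1$:
   - Each task of group $t$ computes two replicas $\hat a,\hat a'$ of $g_t$ from disjoint samples.
   - Let $\hat M_t$ be the robust mean (7) of the matrices $\frac12(\hat a\hat a'^\top+\hat a'\hat a^\top)$.
   - Let $V_{t+1}$ be spanned by $V_t$ and the eigenvectors of $\hat M_t$ with eigenvalue above $2\tau_t$.
2. Form $\hat M_T$ in the same way from replicas of $w_T$ in the last group. Let $\hat U$ be the span of its top $r$ eigenvectors.

For fixed parameters, the number of arithmetic operations is polynomial in $d,m,n$.

### 3.2 Recovery of the representation

For a failure probability $\beta\in(0,1)$, our sample size condition is
$$m\ge Q,\qquad n\ge K\,dr\Big(1+\frac rm\Big)^{Q}\log\frac{2d}\beta.\tag{3}$$

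**Theorem 1.** *Let Assumptions 1, 2 and 3 hold and let $\varepsilon\in(0,1)$. There are $Q$ and $K$, depending only on $(\varepsilon,\mu,\nu)$, and a choice of parameters such that under (3),*
$$\mathrm{err}(\hat U)\le\varepsilon\quad\text{with probability at least }1-\beta.$$
*One can take $\log Q\le C\mu^{-1}\log^2\frac2{\mu\nu\varepsilon}$.*

Thus the number of samples per task need not grow with $r$ or $d$. The number of tasks is polynomial in $r$ and nearly linear in $d$.

*Proof sketch.* Formula (2) is multilinear in independent replicas, so it is unbiased. Thresholding keeps $\dim V_t$ of order $r$. Each batch therefore multiplies second moments by a factor of order $1+r/b$ rather than $1+d/b$, which gives (3).

The discarded part of a gradient need not be small, but across tasks it is small in every fixed direction. With geometrically increasing thresholds, it has little mass on $U^\star$ and on all directions added later. The virtual iterates then track exact gradient descent on $V_T+U^\star$, which converges to the heads.

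### 3.3 Few-shot learning on a new task

For prediction, Assumptions 1 and 3 can be dropped if the dimension of the representation is allowed to grow by a constant factor.

**Theorem 2.** *Let Assumption 2 hold and let $\varepsilon\in(0,1)$. There are $Q\le(2/\varepsilon)^{C/\varepsilon}$ and $K$, depending only on $\varepsilon$, and a choice of parameters such that under (3), with probability at least $1-\beta$, we have $\dim V_T\le Cr/\varepsilon^5$ and*
$$\mathbb E_\Lambda\min_{w\in V_T,\ \|w\|\le6/\varepsilon}f_{\mathcal D}(w)\ \le\ \inf_{\dim U=r}\ \mathbb E_\Lambda\min_{w\in U,\ \|w\|\le1}f_{\mathcal D}(w)+\varepsilon.$$

On this ball of $V_T$, projected stochastic gradients have second moment at most $C\varepsilon^{-2}\dim V_T$. A new task can therefore come within $\varepsilon$ of the left-hand side by stochastic gradient descent, from $r\,\mathrm{poly}(1/\varepsilon)$ samples.

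For instance, suppose that each binary task is separated with margin $\gamma\le1$ by a unit vector of a common $r$-dimensional subspace. Apply Theorem 2 to the loss $\frac12(\gamma-yu)_+^2$ with accuracy $\varepsilon\gamma^2/2$. This gives a representation with average classification error at most $\varepsilon$, from a number of samples per task independent of $r$. The $r+2$ barrier of Aliakbarpour et al. (2024) thus disappears given sub-Gaussian inputs, a margin, and a constant-factor increase in dimension.

**Remark (Fixed tasks).** All our upper bounds also hold for $n$ fixed tasks, as in Even and Massoulié (2025), with $\Lambda$ their empirical law. Each round then uses every task, with $\lfloor m/(T+1)\rfloor$ fresh samples in place of $m$. The proofs are unchanged, because (7) does not require identical distributions.

## 4 The minimax rate for least squares

The exponent in (3) grows with the accuracy. We now show that this is unavoidable, and identify the exponent for the squared loss up to an additive constant.

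For $\kappa>1$, let $\mathcal P(\kappa,\nu)$ be the set of laws $\Lambda$ that satisfy Assumptions 1 and 2 with $\ell(u,y)=\frac12(u-y)^2$ and $\mathbb E[xx^\top]\succeq\kappa^{-1}I$ in every task. Set
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 3.**

*(a) For every $T\ge1$ there are $K=K(\kappa,T)$ and a choice of parameters with the following property. If*
$$m\ge2T,\qquad n\ge K\,dr\,(1+r/m)^{2T+1}\log(2d/\beta),$$
*then for every $\Lambda\in\mathcal P(\kappa,\nu)$ we have $\mathrm{err}(\hat U)\le80\rho^{2T}/\nu$ with probability at least $1-\beta$.*

*(b) Let $T\ge2$, $d\ge2r$, $r\ge2\rho^{-2T-2}$ and*
$$1\le n\le\frac1{(\kappa m)^2}\Big(\frac r{24Tm}\Big)^{2T-2}.$$
*For every estimator $\hat U$ of dimension $r$, there is $\Lambda\in\mathcal P(\kappa,\kappa^{-2})$ under which $\mathrm{err}(\hat U)\ge\rho^{2T+2}/16$ with probability at least $1/4$. Every task of $\Lambda$ is a well-specified Gaussian linear regression.*

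**Corollary 1.** *Fix $\kappa>1$, $\nu\in(0,\kappa^{-2}]$ and $0<a<1<a'$. Let $m=\lceil r^a\rceil$, $d=\lceil r^{a'}\rceil$ and $n=\lceil r^\alpha\rceil$. Define the minimax error $\mathcal R=\inf_{\hat U}\sup_{\Lambda\in\mathcal P(\kappa,\nu)}\mathbb E\,\mathrm{err}(\hat U)$, over estimators of dimension $r$. There are $c,C>0$, depending only on $(\kappa,\nu,a,a')$, such that for every $\alpha>0$,*
$$c\,\rho^{\alpha/(1-a)}\le\liminf_{r\to\infty}\mathcal R\le\limsup_{r\to\infty}\mathcal R\le C\,\rho^{\alpha/(1-a)}.$$

*Proof.* Apply (a) with $\beta=1/r$ and the largest $T\ge1$ such that $a'+1+(2T+1)(1-a)<\alpha$. If there is no such $T$, use $\mathrm{err}\le1$. Apply (b) with the smallest $T\ge2$ such that $(2T-2)(1-a)-2a>\alpha$. In both cases $2T=\alpha/(1-a)+O(1)$, uniformly in $\alpha$. ∎

Multiplying the number of tasks by $(r/m)^2$ thus buys one step of the Chebyshev iteration, and no estimator does better.

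The contrast with isotropic inputs is sharp. For a standard Gaussian design, the method of moments is consistent with $m=1$ and $n\gg r^2d$, up to logarithms (Tripuraneni et al., 2021). For any fixed $\kappa>1$ and $m=r^{0.99}$, no fixed polynomial number of tasks gives consistency.

*Proof sketch of (b).* Each covariance is a shifted Laplacian of a cycle of length $2T+2$, with random rotations along the edges. It is a statistical version of the chain quadratics used in oracle lower bounds (Nesterov, 2004). The signal enters at one vertex and reaches the opposite one along two arms, with amplitude of order $\rho^T$. The two contributions either add or cancel, which decides whether that direction belongs to $U^\star$. The samples reveal each rotation only on an $m$-dimensional subspace, so each edge contracts information by a factor of order $Tm/r$.

## 5 General convex losses

Theorems 1 and 2 rely on the GLM structure. Smoothness, strong convexity and light tails, which are the assumptions of Even and Massoulié (2025), cannot replace it.

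**Theorem 4.** *Let $r\ge2$, $m\ge1$, $d\ge3r$ and $J=\min(\lfloor d/r\rfloor-1,2^r)$. There are a loss $F$ and laws $\Lambda_1,\dots,\Lambda_J$ with the following properties.*

1. *For every $\xi$, the Hessian of $F(\cdot,\xi)$ is $1$-Lipschitz and lies between $\frac12I$ and $\frac32I$. In every task, $\nabla F(w^\star,\xi)$ is $C$-sub-Gaussian.*
2. *Each $\Lambda_\theta$ satisfies Assumption 1 with $\nu=1$, with heads of norm at most $2$ in place of $1$.*
3. *The $m$ samples of a random task have the same joint law under every $\Lambda_\theta$.*
4. *For every $n$ and every estimator $\hat V$ of dimension at most $Jr/2$, some $\Lambda_\theta$ gives*
$$\mathbb E\,\mathrm{err}(\hat V)\ge c\min(1,r/m)^4.$$
*The same bound holds for the expected excess risk $\mathbb E\,\mathbb E_{\Lambda_\theta}[\min_{\hat V}f-\min f]$.*

Since $J\ge2$, this covers estimators of dimension $r$. A vanishing error therefore requires $m/r\to\infty$, which matches the sufficient condition of Even and Massoulié up to logarithms. When $m\le r$ and $d\le r2^r$, even a representation whose dimension is a constant fraction of $d$ has constant error. This is an incidental parameter problem in the sense of Neyman and Scott (1948). The proof uses moment-matching priors, a method found for instance in Lepski et al. (1999).

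## Conclusion and extensions

Meta-learning without learning is possible in polynomial time for all smooth convex sub-Gaussian GLMs, and impossible for general convex losses. For least squares, its cost is given by Corollary 1.

Several questions remain. For non-quadratic losses our exponents $Q$ are large, and we do not claim that they are optimal. The constants $K$ are also large. We do not know whether the inflation of dimension in Theorem 2 can be removed. Finally, the non-parametric heads proposed by Even and Massoulié are not treated here.

## A Proofs of the upper bounds

Assumption 2 holds throughout this appendix. Since $(2k-1)!!\le k^k$, it gives $\|\langle a,x\rangle\|_{L^{2k}}\le\sqrt k\,\|a\|$.

### A.1 Polynomial approximation of the gradients

**Lemma 1.** *Let $R\ge1$ and $\delta\in(0,1)$. There are $D\le C(R/\delta)^3$, $K_0=K_0(R,\delta)\ge1$ and polynomials $P_y(u)=\sum_{k=0}^Dc_k(y)u^k$, not depending on the task, such that in every task:*

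*(i) $\|G_{\mathcal D}(w)-\nabla f_{\mathcal D}(w)\|\le\delta$ for $\|w\|\le R$;*

*(ii) for all $v_1,\dots,v_D\in\mathbb R^d$,*
$$\Big\|\sum_{k=0}^Dc_k(y)\prod_{l=1}^k\langle v_l,x\rangle\Big\|_{L^4}\le K_0\prod_{l=1}^D\max(1,\|v_l\|).$$

*For the squared loss one can take $D=1$.*

*Proof.* Let $D$ be the smallest even integer above $C_0(R/\delta)^3$, for a large absolute constant $C_0$, and let $A=6R\sqrt D$. The function $\phi_y(u)=\ell'(u,y)-\ell'(0,y)$ is $1$-Lipschitz and vanishes at $0$. Let $\tilde P_y$ interpolate it at the $D+1$ Chebyshev nodes of $[-A,A]$. Since $0$ is a node, $\tilde P_y(0)=0$. Set $P_y=\ell'(0,y)+\tilde P_y$.

By Jackson's theorem and the $O(\log D)$ bound on the Lebesgue constant of these nodes (Rivlin, 1969),
$$|\tilde P_y-\phi_y|\le CA\log D/D\le\delta/2\quad\text{on }[-A,A].$$
In particular $|\tilde P_y|\le2A$ there, so its Chebyshev coefficients are at most $4A$ in absolute value. The monomial coefficients of the $j$-th Chebyshev polynomial have $\ell^1$ norm at most $3^j$. Hence
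$$\sum_{k\ge1}|c_k(y)|A^k\le6A\,3^D.\tag{4}$$

For $|u|>A$, this gives $|\tilde P_y(u)-\phi_y(u)|\le7A(3|u|/A)^D$. At $u=\langle w,x\rangle$ with $\|w\|\le R$, the right-hand side has $L^2$ norm at most
$$7A(3R\sqrt D/A)^D=7A\,2^{-D}\le\delta/2.$$
So $P_y(\langle w,x\rangle)-\ell'(\langle w,x\rangle,y)$ has $L^2$ norm at most $\delta$. Claim (i) follows from Cauchy–Schwarz and $\mathbb E[xx^\top]\preceq I$.

For (ii), we have $\|c_0\|_{L^4}\le2$, the other coefficients are bounded by (4), and Hölder's inequality gives $\|\prod_{l\le k}\langle v_l,x\rangle\|_{L^4}\le(2k)^{k/2}\prod_{l\le k}\|v_l\|$. For the squared loss, $P_y(u)=u-y$ is exact and satisfies (ii) with $K_0=4$. ∎

By co-coercivity of the gradient of a convex $1$-smooth function, the map $w\mapsto w-\eta_t\nabla f(w)$ is Lipschitz with constant $\max(1,\eta_t-1)\le h$. Since $w_t\in V_t$, we have $w_{t+1}=\Pi_{t+1}(w_t-\eta_tg_t)$. So $\|w_t\|\le R$ implies $\|w_{t+1}\|\le h(\|w_t\|+3)$. By induction, for every task and any choice of nested subspaces,
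$$\|w_t\|\le3th^t,\qquad\|g_t-\nabla f(w_t)\|\le\delta,\qquad\|g_t\|\le\|w_t\|+3\le R.\tag{5}$$

### A.2 Concentration bounds

Let $M_t=\mathbb E_\Lambda[g_tg_t^\top]$ for $t<T$, and $M_T=\mathbb E_\Lambda[w_Tw_T^\top]$. The subspaces are held fixed in these expectations. Note that $M_t$ depends only on $V_1,\dots,V_t$, hence only on the groups preceding group $t$.

**Proposition 1.** *There is $K$, depending only on $T,h,\delta$ and the products $r\tau_t$, with the following property. Under (3) with $Q=2q+1$, with probability at least $1-\beta$, we have $\|\hat M_t-M_t\|\le\tau_t$ for all $t\le T$. Here $m\ge2q$ suffices. On this event, for all $t<T$,*
$$\dim V_{t+1}-\dim V_t\le R^2/\tau_t,\qquad\mathbb E_\Lambda\langle a,g_t\rangle^2\le3\tau_t\|a\|^2\ \text{ for all }a\perp V_{t+1}.\tag{6}$$

We use the following result (Minsker, 2018, Theorem 3.1). Let $Y_1,\dots,Y_{n_0}$ be independent symmetric $d\times d$ matrices with $\|\mathbb EY_i^2\|\le v$. Let $\psi(u)=\mathrm{sign}(u)\log(1+|u|+u^2/2)$ act on matrices through their spectrum. Then
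$$\hat M=\frac v{n_0\tau}\sum_i\psi\Big(\frac{\tau Y_i}v\Big)\quad\text{satisfies}\quad\mathbb P\Big(\Big\|\hat M-\frac1{n_0}\sum_i\mathbb EY_i\Big\|>\tau\Big)\le2d\,e^{-n_0\tau^2/2v}.\tag{7}$$
The algorithm uses $\tau=\tau_t$ and the value of $v$ given in Step 3.

*Proof.* **Step 1: an accurate round implies (6).** Suppose $\|\hat M_t-M_t\|\le\tau_t$. By Weyl's inequality, the number of eigenvalues of $\hat M_t$ above $2\tau_t$ is at most the number of eigenvalues of $M_t$ above $\tau_t$. By (5), this is at most $\mathrm{tr}(M_t)/\tau_t\le R^2/\tau_t$. For $a\perp V_{t+1}$ we have $a^\top\hat M_ta\le2\tau_t\|a\|^2$, which gives the second bound.

**Step 2: moments of the replicas.** Fix a round, condition on the previous groups, and suppose that the previous rounds were accurate. All subspaces built so far then have dimension at most $\bar r=\sum_{t<T}R^2/\tau_t$. Condition also on the task. By independence and induction in (2), all replicas are unbiased.

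Let $N_t=\mathbb E\max(1,\|\hat w_t\|^2)$ and $W=\prod_{l\le D}\max(1,\|\hat w_t^{(l)}\|)$, so that $\mathbb EW^2=N_t^D$. Condition further on the $\hat w_t^{(l)}$. By Lemma 1(ii) and Cauchy–Schwarz, each summand of $\hat g_t$ has second moment at most $2K_0^2W^2$ in every unit direction. Separating mean and variance, and then averaging over the $\hat w_t^{(l)}$, we get for any projector $\Pi$ of rank $k$
$$\mathbb E\|\Pi\hat g_t\|^2\le2K_0^2(1+k/b)N_t^D.\tag{8}$$
Moreover $\max(1,\|\hat w_{t+1}\|^2)\le2W^2+2h^2\|\Pi_{t+1}\hat g_t\|^2$. Hence
$$N_{t+1}\le\Gamma N_t^D,\qquad\text{where }\Gamma=6h^2K_0^2(1+\bar r/b).$$
Since $N_0=1$, this gives $N_t\le\Gamma^{q_t}$. Now use (8) with $k=1$ and $k=d$, or the bound on $N_T$ in the last round. Every replica $\hat a$ of the current round satisfies
$$\mathbb E[\hat a\hat a^\top]\preceq2\Gamma^qI,\qquad\mathbb E\|\hat a\|^2\le(1+d/b)\Gamma^q.$$

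**Step 3: averaging over tasks.** Let $Y=\frac12(\hat a\hat a'^\top+\hat a'\hat a^\top)$. The two replicas are independent given the task, so $\mathbb EY=M_t$. Also $Y^2\preceq\frac12(\|\hat a'\|^2\hat a\hat a^\top+\|\hat a\|^2\hat a'\hat a'^\top)$, so
$$\|\mathbb EY^2\|\le v:=2(1+d/b)\Gamma^{2q}.$$
We have $b\ge m/4q$ and $1+d/b\le\frac dr(1+r/b)$. The ratio $\bar r/r$ depends only on the listed parameters. Therefore $v/\tau_t^2\le K'dr(1+r/m)^{2q+1}$, with $K'$ depending only on those parameters.

For $K$ large enough, (7) shows that the round fails with conditional probability at most $\beta/(T+1)$. A union bound over the first failing round concludes the proof. ∎

### A.3 Tracking exact gradient descent

**Proposition 2.** *Let Assumption 1 hold and let $\Delta\in(0,2]$. Suppose that for every task and every subspace $V\supset U^\star$, the iteration*
$$\bar w_0=0,\qquad\bar w_{t+1}=\bar w_t-\eta_t\Pi_V\nabla f(\bar w_t)\tag{9}$$
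*satisfies $\|\bar w_T-w^\star\|\le\Delta$. Choose*
$$\delta=\frac\Delta R,\qquad\varrho=\frac{\delta^2}{6R^2},\qquad\tau_t=\frac{R^2\varrho^{T-t}}r\ \ (t<T),\qquad\tau_T=\frac{\Delta^2}r.$$
*Then $\mathrm{err}(\hat U)\le20\Delta^2/\nu$ on the event of Proposition 1.*

*Proof.* The argument is deterministic on that event, so we may take $V=V_T+U^\star$. By (6),
$$\dim V-\dim V_{t+1}\le r\sum_{i=0}^{T-t-1}\varrho^{-i}\le2r\varrho^{-(T-t-1)}.$$
The projector $\Pi_V-\Pi_{t+1}$ has range orthogonal to $V_{t+1}$. So (6) also gives
$$\mathbb E_\Lambda\|(\Pi_V-\Pi_{t+1})g_t\|^2\le3\tau_t\cdot2r\varrho^{-(T-t-1)}=\delta^2.$$

Rewrite (1) as
$$w_{t+1}=\Pi_V\big(w_t-\eta_t\nabla f(w_t)\big)+\eta_t\Pi_V\big(\nabla f(w_t)-g_t\big)+\eta_t(\Pi_V-\Pi_{t+1})g_t.$$
Comparing with (9), the quantity $e_t=\|w_t-\bar w_t\|_{L^2(\Lambda)}$ satisfies $e_{t+1}\le h(e_t+2\delta)$. Thus $e_T\le2\delta Th^T\le\Delta$, and $\|w_T-w^\star\|_{L^2(\Lambda)}\le2\Delta$.

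Since $\hat U$ is a top eigenspace of $\hat M_T$, we have $\mathrm{tr}(\Pi_{\hat U}M_T)\ge\mathrm{tr}(\Pi_{U^\star}M_T)-2r\tau_T$. Hence
$$\mathbb E_\Lambda\|(I-\Pi_{\hat U})w_T\|^2\le\mathbb E_\Lambda\|(I-\Pi_{U^\star})w_T\|^2+2\Delta^2\le6\Delta^2.$$
By diversity and the triangle inequality,
$$\nu\,\mathrm{err}(\hat U)\le\mathbb E_\Lambda\|(I-\Pi_{\hat U})w^\star\|^2\le(\sqrt6+2)^2\Delta^2\le20\Delta^2.\qquad∎$$

### A.4 Proofs of Theorems 1, 2 and 3(a)

For any $w,u,G$ and $w^+=w-G$, smoothness and convexity give $f(w^+)-f(u)\le\langle\nabla f(w),w^+-u\rangle+\frac12\|G\|^2$. Equivalently,
$$f(w^+)-f(u)\le\tfrac12\|w-u\|^2-\tfrac12\|w^+-u\|^2+\langle\nabla f(w)-G,w^+-u\rangle.\tag{10}$$

**Proof of Theorem 1.** Take $\eta_t=1$, and apply (10) to the iteration (9) with $u=w^\star$. The last term vanishes because $\bar w_{t+1}-w^\star\in V$. So $\|\bar w_t-w^\star\|$ is non-increasing and at most $1$. Assumption 3 then gives
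$$(1+\mu)\|\bar w_{t+1}-w^\star\|^2\le\|\bar w_t-w^\star\|^2.$$
Proposition 2 therefore applies with $\Delta^2=\nu\varepsilon/20$ and $T=\lceil\log(\Delta^{-2})/\log(1+\mu)\rceil$. Finally $Q=2q+1\le3D^T$ with $D\le C(T^2/\Delta)^3$, which gives the bound on $\log Q$. ∎

**Proof of Theorem 2.** Take $\eta_t=1$, $T=\lceil1/\varepsilon\rceil$, $\delta=\varepsilon/4R$ and $\tau_t=\varepsilon^2/48r$. On the event of Proposition 1, $\dim V_T\le48rTR^2/\varepsilon^2\le Cr/\varepsilon^5$.

Fix a subspace $U$ of dimension $r$, and let $u_{\mathcal D}$ minimize $f_{\mathcal D}$ on its unit ball. Apply (10) with $w=w_t$, $G=\Pi_{t+1}g_t$ and $u=u_{\mathcal D}$. Since $w_{t+1}\in V_{t+1}$ and $\|w_{t+1}-u_{\mathcal D}\|\le R$, the last term is at most
$$\delta R+\|\Pi_U(I-\Pi_{t+1})g_t\|.$$
By (6), its expectation under $\Lambda$ is at most $\delta R+\sqrt{3r\tau_t}=\varepsilon/2$. Summing over $t$ and using convexity,
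$$\mathbb E_\Lambda\Big[f_{\mathcal D}\Big(\frac1T\sum_{t=1}^Tw_t\Big)-f_{\mathcal D}(u_{\mathcal D})\Big]\le\frac1{2T}+\frac\varepsilon2\le\varepsilon.$$
The averaged iterate lies in $V_T$ and has norm at most $3T\le6/\varepsilon$. Finally $Q\le3D^T$ with $D\le C\varepsilon^{-9}$. ∎

**Proof of Theorem 3(a).** Here $D=1$, so $q=T$. Let $\Sigma_V$ be the compression of $\mathbb E[xx^\top]$ to $V$; its spectrum lies in $[\kappa^{-1},1]$. The iteration (9) satisfies
$$\bar w_T-w^\star=-\prod_{t<T}(I-\eta_t\Sigma_V)\,w^\star.$$
Let the $1/\eta_t$ be the $T$ Chebyshev nodes of $[\kappa^{-1},1]$. Then $|\prod_t(1-\eta_t\lambda)|\le2/(\rho^T+\rho^{-T})\le2\rho^T$ on this interval. Propositions 1 and 2 with $\Delta=2\rho^T$ give the result. ∎

## B Proof of Theorem 3(b)

### B.1 Contraction of information along random rotations

Let $\sigma$ be the uniform law on $S^{p-1}$. For a law $\pi$ on the sphere and a subspace $E$, let $\pi_E$ be the image of $\pi$ under $\Pi_E$. The next inequality is due to Carlen et al. (2004) for lines and to Barthe et al. (2006) in general. We recall the argument.

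**Lemma 2.** *If $E_1,\dots,E_k\subset\mathbb R^p$ are mutually orthogonal and $p\ge2$, then $\sum_j\mathrm{KL}(\pi_{E_j}\|\sigma_{E_j})\le2\,\mathrm{KL}(\pi\|\sigma)$.*

*Proof.* We may assume that $\pi$ has a density $\phi$. The $j$-th term is the entropy of $\phi_j$, the average of $\phi$ over the orthogonal maps fixing $E_j$ pointwise. This averaging commutes with the heat flow. Entropy is the integral along the heat flow of the Fisher information
$$\mathcal J(\phi)=\sum_{i<l}\int\frac{(x_i\partial_l\phi-x_l\partial_i\phi)^2}\phi\,d\sigma.$$
It therefore suffices to show $\sum_j\mathcal J(\phi_j)\le2\mathcal J(\phi)$ for smooth positive $\phi$.

Use coordinates adapted to the $E_j$. Let $\mathcal J_j$ keep only the pairs $(i,l)$ with at least one index in the block of $E_j$. The other derivatives annihilate $\phi_j$. Moreover $\mathcal J_j$ is convex and invariant under the maps fixing $E_j$. So $\mathcal J(\phi_j)=\mathcal J_j(\phi_j)\le\mathcal J_j(\phi)$. Each pair appears in at most two of the $\mathcal J_j$, which proves the claim. ∎

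**Lemma 3.** *Let $k=\lfloor p/m\rfloor\ge2$, let $a_1\sim\sigma$, and let $Z_1$ be any observation. For $2\le t\le T$, let $O_t$ be Haar orthogonal and $X_t\in\mathbb R^{p\times m}$ be standard Gaussian, all independent of each other and of $(a_1,Z_1)$. Set $a_t=O_ta_{t-1}$ and $Z_t=(X_t,O_tX_t)$. Then*
$$I(a_T;Z_1,\dots,Z_T)\le(2/k)^{T-1}I(a_1;Z_1).$$

*Proof.* Let $\pi^t$ be the law of $a_t$ given $Z_1,\dots,Z_t$. Since $a_t\sim\sigma$, the mutual information at step $t$ is $\mathbb E\,\mathrm{KL}(\pi^t\|\sigma)$. The range $E$ of $X_t$ is a uniform $m$-dimensional subspace, independent of $\pi^{t-1}$.

Given $Z_t$, the matrix $O_t$ is independent of $(a_{t-1},Z_1,\dots,Z_{t-1})$. Its conditional law is invariant under right multiplication by orthogonal maps fixing $E$ pointwise. So the Markov kernel $a\mapsto O_ta$ depends on $a$ only through $\Pi_Ea$. It sends $\pi^{t-1}$ to $\pi^t$ and $\sigma$ to $\sigma$. By data processing,
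$$\mathrm{KL}(\pi^t\|\sigma)\le\mathrm{KL}(\pi^{t-1}_E\|\sigma_E).$$
Apply Lemma 2 to a random rotation of $k$ orthogonal $m$-dimensional subspaces. It shows that the right-hand side, averaged over $E$, is at most $\frac2k\mathrm{KL}(\pi^{t-1}\|\sigma)$. Iterating over $t$ gives the claim. ∎

### B.2 Construction of the tasks

The condition $n\ge1$ forces $r\ge24Tm$. Set
$$L=T+1,\qquad r_0=\lfloor r\rho^{2L}/2\rfloor,\qquad p=\lfloor r/6T\rfloor,\qquad\gamma=(1-\kappa^{-1})/4.$$
Then $r\rho^{2L}/4\le r_0\le r/2$, and $k=\lfloor p/m\rfloor\ge r/(12Tm)\ge2$.

Fix orthogonal subspaces $S_0,S_+,S_-$ of dimensions $r-r_0,r_0,r_0$. For $\theta=\pm1$, let $U_\theta=S_0\oplus S_\theta$. Since $2Tp+1\le r/2$, we can fix a unit vector $e_0\in S_0$ and isometries $\iota_t,\iota'_t:\mathbb R^p\to S_0$ for $1\le t\le T$, whose ranges are orthogonal to each other and to $e_0$.

An *arm* consists of independent variables $s,a_1,O_2,\dots,O_T$, where $s$ is a uniform sign, $a_1\sim\sigma$ and the $O_t$ are Haar. As above, $a_t=O_ta_{t-1}$.

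To draw a task from $\Lambda_\theta$, draw two independent arms, the second denoted with primes. Set $j=\theta ss'$, and draw a uniform unit vector $u\in S_j$. Define
$$B_1=e_0-\iota_1a_1,\qquad B_t=\iota_{t-1}-\iota_tO_t\ \ (2\le t\le T),\qquad B_L=s\,\iota_Ta_T-u.$$
Define $B'_t$ likewise from the second arm and the $\iota'_t$, with the same $e_0$ and $u$. A sample of the task is
$$x=\zeta+\sqrt\gamma\sum_{t=1}^L(B_tz_t+B'_tz'_t),\qquad y=\langle e_0,\zeta\rangle.\tag{11}$$
Here $\zeta\sim\mathcal N(0,\kappa^{-1}I_d)$, and the $z_t,z'_t$ are independent standard Gaussians of the appropriate dimensions. Finally, a Haar orthogonal map of $S_0$, drawn once per task, is applied to $x$. We compute before this last rotation.

**Conditioning.** Given the task, $(x,y)$ is a centered Gaussian vector, so the regression is well specified. We have $\mathbb Ey^2=1/\kappa$, $\mathbb E[yx]=e_0/\kappa$ and
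$$\Sigma=\mathbb E[xx^\top]=\kappa^{-1}I+\gamma\sum_t(B_tB_t^\top+B'_tB'^\top_t).$$
The line of $e_0$, the $2T$ blocks and the line of $u$ are the vertices of a cycle whose edges are the $B_t$ and $B'_t$. Each $\|B_t^\top w\|^2$ is at most twice the squared norm of $w$ on the two endpoints of the edge, and likewise for $B'_t$. Each vertex has degree two, so the sum above is at most $4I$. Hence $\kappa^{-1}I\preceq\Sigma\preceq I$, and Assumption 2 holds. The head $w^\star=\Sigma^{-1}e_0/\kappa$ satisfies $\|w^\star\|\le1$ and $\langle e_0,w^\star\rangle\ge1/\kappa$.

**The head.** Let $\vartheta=\log(1/\rho)$. Then $\kappa^{-1}+2\gamma=2\gamma\cosh\vartheta$ and $2\gamma\sinh\vartheta=\kappa^{-1/2}$. Consider
$$w=\omega_0e_0+\sum_{t=1}^T\omega_t(\iota_ta_t+\iota'_ta'_t)+\omega_L\,su.$$
Since $O_ta_{t-1}=a_t$, this vector solves $\Sigma w=e_0/\kappa$ provided that
$$2\gamma(\omega_0\cosh\vartheta-\omega_1)=1/\kappa,\qquad\omega_{t-1}+\omega_{t+1}=2\omega_t\cosh\vartheta\quad(1\le t\le T),$$
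together with $\omega_T=\omega_L\cosh\vartheta$ if $s=s'$, and $\omega_L=0$ if $s\ne s'$. The solutions are
$$\omega_t=\frac{\cosh((L-t)\vartheta)}{\sqrt\kappa\,\sinh(L\vartheta)}\quad(s=s'),\qquad\qquad\omega_t=\frac{\sinh((L-t)\vartheta)}{\sqrt\kappa\,\cosh(L\vartheta)}\quad(s\ne s').$$
If $s=s'$, then $u\in S_\theta$ and $\omega_L\ge2\rho^L/\sqrt\kappa$. Otherwise the head has no component along $u$. In both cases $w^\star\in U_\theta$.

**Diversity.** After the last rotation, $\mathbb E_{\Lambda_\theta}[w^\star w^{\star\top}]$ is block diagonal, and a multiple of the identity on each of $S_0$ and $S_\theta$. On $S_0$ it is at least $\kappa^{-2}/r$. On $S_\theta$ it is at least $\frac12\cdot\frac{4\rho^{2L}}{\kappa r_0}\ge\frac4{\kappa r}$. Thus $\Lambda_\theta\in\mathcal P(\kappa,\kappa^{-2})$, with $U^\star=U_\theta$.

### B.3 Indistinguishability

For the first arm, let $Z_1$ collect the $m$ values of $(z_1,\ \iota_1^\top\zeta-\sqrt\gamma\,z_1a_1)$. For $2\le t\le T$, let $Z_t$ collect the $m$ values of $(z_t,O_tz_t)$. Write $Z=(Z_1,\dots,Z_T)$ and $\mathcal Z=(Z,sa_T)$, and define $\mathcal Z'$ likewise for the second arm.

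By (11), the $m$ samples can be generated from $(j,\mathcal Z,\mathcal Z')$ and fresh randomness, without knowing $\theta$. It therefore suffices to compare the laws of this triple under $\theta=\pm1$.

The Gaussian channel bound gives $I(a_1;Z_1)\le m\kappa\gamma/2\le m\kappa/8$. The sign $s$ is independent of $sa_T$, and also of $(a_T,Z)$. Hence, by Lemma 3,
$$I(s;\mathcal Z)=I(s;Z\mid sa_T)\le I(s,sa_T;Z)=I(a_T;Z)\le\frac{m\kappa}8\Big(\frac{24Tm}r\Big)^{T-1}.$$
Pinsker's inequality gives $\mathbb E\big[\mathbb E[s\mid\mathcal Z]^2\big]\le2I(s;\mathcal Z)$. The pairs $(s,\mathcal Z)$ and $(s',\mathcal Z')$ are independent. So $\Phi=\mathbb E[ss'\mid\mathcal Z,\mathcal Z']$ satisfies
$$\mathbb E\,\Phi^2\le\frac{(m\kappa)^2}{16}\Big(\frac{24Tm}r\Big)^{2T-2}\le\frac1{16n}.$$

The law of $(\mathcal Z,\mathcal Z')$ does not depend on $\theta$. Conditionally on it, $j$ is a sign with mean $\theta\Phi$. The Hellinger affinity between the two laws of the triple is therefore
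$$\mathbb E\sqrt{1-\Phi^2}\ge1-\frac1{16n}.$$
For $n$ independent tasks it is at least $15/16$. The total variation distance is then at most $\sqrt{1-(15/16)^2}<1/2$.

Finally, $\frac1{2r}\|\Pi_{U_+}-\Pi_{U_-}\|_F^2=r_0/r\ge\rho^{2L}/4$. By the triangle inequality, no $r$-dimensional subspace has error below $\rho^{2L}/16$ for both $U_+$ and $U_-$. So for one value of $\theta$, the estimator has error at least $\rho^{2L}/16$ with probability at least $1/4$. ∎

## C Proof of Theorem 4

### C.1 Priors with equal moments

Let $\delta=\min(1,r/m)/250$, and let $\mathcal C$ be a maximal $\delta$-separated subset of $S^{r-1}$. Its projection on the first $r-1$ coordinates is a $\delta$-net of the unit ball, so $|\mathcal C|\ge\delta^{-(r-1)}$.

On the sphere, the square of the last coordinate can be eliminated. The restrictions to $S^{r-1}$ of polynomials of degree at most $2m$ thus form a space of dimension
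$$N\le2\binom{2m+r-1}{r-1}\le2\big(e(1+4m/r)\big)^{r-1}.$$
Since $J\le2^r$ and $r\ge2$,
$$J(N+1)\le\big(16e(1+4m/r)\big)^{r-1}\le|\mathcal C|.$$

Tverberg's theorem (1966) states that any family of at least $(J-1)(N+1)+1$ points of $\mathbb R^N$ can be partitioned into $J$ parts whose convex hulls share a point. Apply it to the evaluations of a polynomial basis at the points of $\mathcal C$. We obtain a partition $\mathcal C_1,\dots,\mathcal C_J$ and laws $\pi_\theta$ on $\mathcal C_\theta$ that agree on all polynomials of degree at most $2m$.

For $a\in S^{r-1}$, define
$$p_a(x)=\tfrac12(1+\langle a,x\rangle)^2\varphi(x),$$
where $\varphi$ is the standard Gaussian density on $\mathbb R^r$. This is a probability density with mean $a$. Since $\int p_a^2/\varphi=5/2$, it is $C$-sub-Gaussian by Cauchy–Schwarz. The product $\prod_{i\le m}p_a(x_i)$ is a polynomial of degree at most $2m$ in $a$. Consequently,
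$$\int p_a^{\otimes m}\,d\pi_\theta(a)\quad\text{does not depend on }\theta.\tag{12}$$

### C.2 The loss

Let $\iota_0,\dots,\iota_J:\mathbb R^r\to\mathbb R^d$ be isometries with orthogonal ranges. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$H(w)=\sum_{\theta=1}^J\sum_{a\in\mathcal C_\theta}\chi\Big(\frac{16\|w-\iota_0a\|^2}{\delta^2}\Big)\langle\iota_\theta a,w\rangle.$$
The terms have disjoint supports. Each has the form $\delta\,\Psi((w-\iota_0a)/\delta)$, where $\Psi(z)=\chi(16\|z\|^2)\langle\iota_\theta a,z\rangle$. The second and third derivatives of $\Psi$ are bounded in operator norm by an absolute constant. So $\|\nabla^2H\|\le C/\delta$ and $\|\nabla^3H\|\le C/\delta^2$.

Let $\gamma=c_0\delta^2$ for a small absolute constant $c_0$, and set
$$F_0(w,x)=\tfrac12\|w\|^2-\langle\iota_0x,w\rangle-\gamma H(w).$$
This loss satisfies the Hessian bounds of claim 1, and $\gamma<\delta/4$.

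Let $a\in\mathcal C_\theta$ and $x\sim p_a$. Within distance $\delta/4$ of $\iota_0a$ we have $\nabla H=\iota_\theta a$. The gradient of the risk therefore vanishes at $(\iota_0+\gamma\iota_\theta)a$, which is the unique minimizer. The stochastic gradient at this point is $\iota_0(a-x)$, which is $C$-sub-Gaussian.

A task of $\Lambda_\theta$ is given by $a\sim\pi_\theta$ and an independent Haar orthogonal matrix $O\in\mathbb R^{r\times r}$. Its samples are $\xi=(x,O)$ with $x\sim p_a$. The loss is $F(w,\xi)=F_0(\bar O^\top w,x)$, where $\bar O$ acts as $O$ on each of the $J+1$ blocks and as the identity elsewhere. Claim 1 is unaffected by this rotation, and claim 3 follows from (12).

The head is $(\iota_0+\gamma\iota_\theta)Oa$, and $Oa$ is uniform on the sphere. So the heads lie in $U_\theta=\mathrm{Im}(\iota_0+\gamma\iota_\theta)$ and have second moment $\frac{1+\gamma^2}r\Pi_{U_\theta}$. This proves claim 2.

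### C.3 The error bound

Let $B=(\iota_0+\gamma\iota_1\,|\,\cdots\,|\,\iota_0+\gamma\iota_J)$. Then $B^\top B\succeq\gamma^2I_{Jr}$, so $BB^\top=(1+\gamma^2)\sum_\theta\Pi_{U_\theta}$ has $Jr$ eigenvalues at least $\gamma^2$. For any subspace $V$ of dimension at most $Jr/2$, it follows that
$$\frac1J\sum_{\theta=1}^J\frac1r\|(I-\Pi_V)\Pi_{U_\theta}\|_F^2=\frac{\mathrm{tr}\big((I-\Pi_V)BB^\top\big)}{Jr(1+\gamma^2)}\ge\frac{\gamma^2}4.$$
By claim 3, the law of $\hat V$ does not depend on $\theta$. So for some $\theta$,
$$\mathbb E\,\mathrm{err}(\hat V)\ge\gamma^2/4\ge c\min(1,r/m)^4.$$
Finally, strong convexity gives $\min_{\hat V}f-\min f\ge\frac14\|(I-\Pi_{\hat V})w^\star\|^2$. The average of the right-hand side under $\Lambda_\theta$ is at least $\mathrm{err}(\hat V)/4$. This proves claim 4. ∎
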